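# A SHORT PROOF OF THE WEAK CONVERGENCE RATES OF BERNSTEIN REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slaoui and Jmaei gave the pointwise limit laws of a recursive regression estimator built from Bernstein polynomials, both inside $[0,1]$ and at its edges. We give a short proof under their smoothness, third-moment and stepsize conditions, for a wider range of exponents and with a misprint in the edge variance corrected. The proof rests on one contraction inequality for the distance between the characteristic function of the rescaled error and that of its limit. It needs no auxiliary algorithm, no martingale theorem and no preliminary convergence rate. Their limit theorem for the non-recursive estimator follows from the same moment estimates.

*2010 Mathematics Subject Classification.* 62G08, 62L20, 60F05.

*Key words and phrases.* Nonparametric regression; stochastic approximation; Bernstein polynomial; Fourier metric.

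## 1. Introduction

A recursive regression estimator is cheap to update, but its limit law can be hard to derive, since every observation multiplies the previous error by a random factor. This paper shows how to work with that factor directly.

Consider independent copies $(X_i,Y_i)$, $i\ge1$, of a pair $(X,Y)$ with density $g$ on $[0,1]\times\mathbb R$. Write $f$ for the density of $X$ and $r(x)=\mathbb E[Y|X=x]$. Révész [15] proposed to estimate $r$ by a Robbins–Monro algorithm, and Mokkadem et al. [12] showed that his kernel estimator can attain the optimal rate. Slaoui and Jmaei [16] replaced the kernel by Bernstein weights. Their main result [16, Theorems 4.1 and 4.2] is the weak convergence rate of the resulting estimator.

The proof in [16] follows [12]. It introduces an auxiliary algorithm with a deterministic multiplier. For that algorithm it computes the bias and variance through a lemma on weighted products, and proves a central limit theorem and a law of the iterated logarithm. It then returns to the estimator by a martingale strong law and successive improvements of an almost sure bound.

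General results on stochastic approximation also go through an auxiliary process. The method of Fabian [2], as presented by Renlund [14], treats a deterministic multiplier first and then compares two recursions. Haque et al. [7] handle multiplicative noise by a mean square bound and a coupling with a recursion whose noise is additive.

We remove the comparison step altogether. Let $\varphi_n$ and $\varphi$ be the characteristic functions of the rescaled error and of the claimed limit, and let $\gamma_n$ be the stepsize. We show that, for some $\kappa>0$,

$$d_n=\sup_{t\ne0}\frac{|\varphi_n(t)-\varphi(t)|}{|t|+|t|^3}\qquad\text{satisfies}\qquad d_n\le\Big(1-\frac{\kappa\gamma_n}2\Big)d_{n-1}+o(\gamma_n).$$

This inequality covers the interior and the edges, whether the bias or the variance dominates. No lemma of [12] or [16] is used. Beyond elementary facts, we need only the theorems of de Moivre–Laplace, Lévy and Slutsky.

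The ingredients have a history. Distances of this kind, with a single power of $|t|$, come from Gabetta et al. [4]. Goudon et al. [5] applied them to the central limit theorem, and Katriel [8] to discounted sums. Deriving a limit law by contracting a probability metric is the contraction method; see Neininger and Rüschendorf [13]. Fabian's method, the closest to ours, already combines a recursion for a difference of characteristic functions, divided by $|t|$ on a bounded interval, with the lemma of Chung [1]. Our multiplier is random and can exceed $1$, so it does not preserve such an interval. The weight $|t|+|t|^3$ on the whole line is what allows us to keep this multiplier.

Section 2 fixes the assumptions and notations. Sections 3 and 4 state the results for the non-recursive and recursive estimators, with the theorem numbers of [16]. Section 5 concludes, and the Appendix contains the complete proofs.

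## 2. Assumptions and Notations

The stepsize and the order are described through the following class, due to Galambos and Seneta [6].

**Definition 2.1.** A deterministic positive sequence $(u_n)$ belongs to $\mathcal{GS}(\rho)$ when $u_{n-1}/u_n=1-\rho/n+o(1/n)$.

Indices add under products and are multiplied by $j$ under $j$-th powers. Summing logarithms gives $u_n=n^{\rho+o(1)}$.

Throughout, $x\in[0,1]$ is fixed and $f(x)>0$. Continuity and derivatives are one-sided at the edges. We put

$$(\theta,\psi(x))=\begin{cases}\big(\tfrac12,\ (4\pi x(1-x))^{-1/2}\big)&\text{if }x\in(0,1),\\ (1,\ 1)&\text{if }x\in\{0,1\}.\end{cases}$$

Our assumptions are as follows.

- **(H1)** $(\gamma_n)\in\mathcal{GS}(-\alpha)$. The orders $m_n$ are positive integers with $m_n\sim m_n^*$ for some $(m_n^*)\in\mathcal{GS}(a)$, and $0<\theta a<\alpha$.
- **(H2)** For $j=0,1,2$, the function $s\mapsto\int y^jg(s,y)\,dy$ is bounded, and continuous at $x$. The function $s\mapsto\int|y|^3g(s,y)\,dy$ is bounded. The derivatives $f'(x)$ and $r''(x)$ exist.
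- **(H3)** The limit $\xi=\lim(n\gamma_n)^{-1}$ exists, is finite, and satisfies $\beta\xi<f(x)$, where $\beta=\min\{a,(\alpha-\theta a)/2\}$.

We write $v(x)=\operatorname{Var}[Y|X=x]$ and

$$\Delta(x)=\frac12\left\{x(1-x)r''(x)+\Big[1-2x+2x(1-x)\frac{f'(x)}{f(x)}\Big]r'(x)\right\}.$$

With $b_k(m,x)=\binom mkx^k(1-x)^{m-k}$, the Bernstein weight at $x$ is

$$K_m(s)=m\sum_{k=0}^{m-1}b_k(m-1,x)\,\mathbb 1_{\{k/m<s\le(k+1)/m\}}.$$

A normal law with variance zero is a point mass.

**Remark 2.1.** The hypotheses of [16] imply ours.

1. Assumptions (A1) and (A2) there require $\frac34<\alpha\le1$ and $\frac{1-\alpha}4<a<\frac23\alpha$, a smaller range than (H1). They also take $m_n=m_n^*$. We allow rounding because no integer sequence lies in $\mathcal{GS}(a)$ for $0<a<1$: its increments $(a+o(1))m_n/n$ would eventually belong to $(0,1)$.
2. The conditions on $g$ in (H2) are contained in (A3)(ii). The derivatives in (H2) are those needed to define $\Delta(x)$, so the statements of [16] presuppose them.
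3. (H3) is exactly (A4) for $x\in(0,1)$, and (A′4) for $x\in\{0,1\}$.

## 3. Non-recursive estimator

The non-recursive estimator of [16] is

$$\widehat r_n(x)=\frac{\sum_{i=1}^nY_iK_{m_n}(X_i)}{\sum_{i=1}^nK_{m_n}(X_i)},$$

taken to be $0$ when the denominator vanishes.

**Theorem 3.1** (Weak pointwise convergence rate). *Suppose that (H2) holds, $m_n\to\infty$ and $m_n^\theta/n\to0$.*

1. *If $nm_n^{-2-\theta}\to c\in[0,\infty)$, then*
$$n^{1/2}m_n^{-\theta/2}\big(\widehat r_n(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(\sqrt c\,\Delta(x),\ \frac{v(x)\psi(x)}{f(x)}\Big).$$
2. *If $nm_n^{-2-\theta}\to\infty$, then $m_n\big(\widehat r_n(x)-r(x)\big)\xrightarrow{\mathbb P}\Delta(x)$.*

Assumption (A2) of [16] gives $0<a<2/3$, and hence the two initial conditions on $m_n$.

## 4. Recursive estimator

Starting from any $r_0(x)\in\mathbb R$, the recursive estimator of [16] is

$$r_n(x)=r_{n-1}(x)+\gamma_nK_{m_n}(X_n)\big(Y_n-r_{n-1}(x)\big).\tag{1}$$

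In both theorems below, the limiting mean is read as $0$ when $c=0$.

### 4.1. Inside the interval

**Theorem 4.1** (Weak pointwise convergence rate). *Suppose that $x\in(0,1)$ and that (H1)–(H3) hold.*

1. *If $\gamma_n^{-1}m_n^{-5/2}\to c\in[0,\infty)$, then*
$$\gamma_n^{-1/2}m_n^{-1/4}\big(r_n(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\sqrt c\,\frac{f(x)\Delta(x)}{f(x)-a\xi},\ \frac{2f(x)v(x)\psi(x)}{4f(x)-(2\alpha-a)\xi}\right).$$
2. *If $\gamma_n^{-1}m_n^{-5/2}\to\infty$, then $m_n\big(r_n(x)-r(x)\big)\xrightarrow{\mathbb P}\dfrac{f(x)\Delta(x)}{f(x)-a\xi}$.*

### 4.2. At the edges

**Theorem 4.2** (Weak pointwise convergence rate). *Suppose that $x\in\{0,1\}$ and that (H1)–(H3) hold.*

1. *If $\gamma_n^{-1}m_n^{-3}\to c\in[0,\infty)$, then*
$$\gamma_n^{-1/2}m_n^{-1/2}\big(r_n(x)-r(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\sqrt c\,\frac{f(x)\Delta(x)}{f(x)-a\xi},\ \frac{f(x)v(x)}{2f(x)-(\alpha-a)\xi}\right).$$
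2. *If $\gamma_n^{-1}m_n^{-3}\to\infty$, then $m_n\big(r_n(x)-r(x)\big)\xrightarrow{\mathbb P}\dfrac{f(x)\Delta(x)}{f(x)-a\xi}$.*

**Remark 4.1.** The variance printed in [16, Theorem 4.2] carries a factor $(4\pi x(1-x))^{-1/2}$, which is undefined at the edges. This is a misprint. The variance above agrees with equations (10) and (34) of [16].

## 5. Conclusion

The weak convergence theorems of [16] follow from three moments of one weighted observation and, in the recursive case, from one contraction inequality. The restrictions $\alpha>3/4$ and $(1-\alpha)/4<a<2\alpha/3$ can be replaced by $0<\theta a<\alpha$, with (H3) kept in force. The mean squared error expansions of [16] are separate statements, which we neither use nor reprove.

## Appendix A. Proofs

We begin with two lemmas. The first collects standard facts about Bernstein weights. Its bias computation is Voronovskaya's argument (see Lorentz [11]), and the asymptotics of $\sum_kb_k^2$ can be found in Leblanc [9, 10].

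**Lemma A.1.** *Assume (H2) and set $\zeta_m=K_m(X)(Y-r(x))$. As $m\to\infty$,*

$$\|K_m\|_\infty=O(m^\theta),\qquad \mathbb EK_m(X)\to f(x),$$

$$m\,\mathbb E\zeta_m\to f(x)\Delta(x),\qquad m^{-\theta}\,\mathbb E\zeta_m^2\to f(x)v(x)\psi(x),\qquad\mathbb E|\zeta_m|^3=O(m^{2\theta}).$$

The second lemma is the contraction argument.

**Lemma A.2.** *Let $\gamma_n>0$ satisfy $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Let $(A_n,B_n)$, $n\geq1$, be independent random vectors with finite third moments, such that $|A_n|\le1$ for large $n$. Suppose that, for some $\kappa>0$, $\mu\in\mathbb R$ and $\sigma\ge0$,*

$$\frac{\mathbb EA_n}{\gamma_n}\to\kappa,\qquad\frac{\mathbb EB_n}{\gamma_n}\to\kappa\mu,\qquad\frac{\mathbb EB_n^2}{\gamma_n}\to2\kappa\sigma^2,\qquad\frac{\mathbb EA_n^2+\mathbb E|B_n|^3}{\gamma_n}\to0.$$

*If $U_0\in\mathbb R$ and $U_n=(1-A_n)U_{n-1}+B_n$, then $U_n\xrightarrow{\mathcal D}\mathcal N(\mu,\sigma^2)$.*

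Note that $A_n$ and $B_n$ may depend on each other.

### A.1. Proof of Lemma A.1

The function $K_m$ is the density of $T=(S+V)/m$, where $S$ is binomial $(m-1,x)$ and $V$ is independent and uniform on $(0,1)$. Since $m(T-x)=(S-\mathbb ES)+(V-x)$, the binomial moments give

$$m\,\mathbb E(T-x)=\tfrac12-x,\qquad m\,\mathbb E(T-x)^2\to x(1-x),\qquad\mathbb E(T-x)^4=O(m^{-2}).\tag{2}$$

In particular $T\to x$ in probability, so $\mathbb EK_m(X)=\mathbb Ef(T)\to f(x)$.

Next, $\mathbb E\zeta_m=\mathbb EH(T)$, where $H(s)=(r(s)-r(x))f(s)$. By (H2),

$$H(s)=f(x)r'(x)(s-x)+\big[\tfrac12f(x)r''(x)+f'(x)r'(x)\big](s-x)^2+R(s),$$

where $R$ is bounded and $R(s)=o((s-x)^2)$ as $s\to x$. For every $\varepsilon>0$ we therefore have $|R(s)|\le\varepsilon(s-x)^2+C_\varepsilon(s-x)^4$ on $[0,1]$. By (2), $m\,\mathbb E|R(T)|\to0$, and then $m\,\mathbb E\zeta_m\to f(x)\Delta(x)$.

We now check that

$$\|K_m\|_\infty=O(m^\theta),\qquad\int K_m^2=m\sum_kb_k(m-1,x)^2\sim\psi(x)m^\theta.\tag{3}$$

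At an edge, one $b_k$ equals $1$ and the others vanish, so (3) is immediate. For $x\in(0,1)$, put $\tau^2=(m-1)x(1-x)$ and let $h$ be the standard normal density. The de Moivre–Laplace theorem, in its integral and local forms [3, Chapter XV], states that $(S-\mathbb ES)/\tau\xrightarrow{\mathcal D}\mathcal N(0,1)$ and

$$\max_k\big|\tau\,b_k(m-1,x)-h\big((k-\mathbb ES)/\tau\big)\big|\to0.$$

Hence $\max_kb_k=O(1/\tau)$ and $\tau\sum_kb_k^2=\mathbb Eh((S-\mathbb ES)/\tau)+o(1)\to\int h^2=(4\pi)^{-1/2}$. This gives (3).

Finally, let $M_j(s)=\int|y-r(x)|^jg(s,y)\,dy$. By (H2), $M_2$ and $M_3$ are bounded, and $M_2$ is continuous at $x$ with $M_2(x)=f(x)v(x)$. Thus

$$\Big|\mathbb E\zeta_m^2-M_2(x)\int K_m^2\Big|\le\|K_m\|_\infty\,\mathbb E|M_2(T)-M_2(x)|=o(m^\theta),$$

and $\mathbb E|\zeta_m|^3=\int K_m^3M_3\le\|K_m\|_\infty^2\|M_3\|_\infty=O(m^{2\theta})$. ∎

### A.2. Proof of Lemma A.2

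Take $G\sim\mathcal N(\mu,\sigma^2)$ independent of all the $(A_n,B_n)$. Let $\varphi$, $\varphi_n$ and $\chi_n$ be the characteristic functions of $G$, $U_n$ and $(1-A_n)G+B_n$. Put

$$w(t)=|t|+|t|^3,\qquad d_n=\sup_{t\ne0}\frac{|\varphi_n(t)-\varphi(t)|}{w(t)}.$$

Each $d_n$ is finite, because $|\varphi_n(t)-\varphi(t)|\le|t|\,\mathbb E|U_n-G|$.

*One step contracts the distance.* For large $n$ we have $1-A_n\ge0$, and $\mathbb E(1-A_n)^j=1-j\kappa\gamma_n+o(\gamma_n)$ for $j=1,3$. Condition on $(A_n,B_n)$, which is independent of $U_{n-1}$. For large $n$ and all $t$,

$$\begin{aligned}|\varphi_n(t)-\chi_n(t)|&=\big|\mathbb E\big[e^{itB_n}(\varphi_{n-1}-\varphi)\big((1-A_n)t\big)\big]\big|\\&\le d_{n-1}\,\mathbb Ew\big((1-A_n)t\big)\le(1-\kappa\gamma_n/2)\,d_{n-1}\,w(t).\end{aligned}\tag{4}$$

*One step almost preserves the law of $G$.* Set $D_n=B_n-A_nG$, so that $\chi_n(t)=\mathbb E[e^{itG}e^{itD_n}]$. The hypotheses and the Cauchy–Schwarz inequality show that $\mathbb EA_n^2$, $\mathbb E|A_nB_n|$, $\mathbb E|A_n|^3$ and $\mathbb E|B_n|^3$ are all $o(\gamma_n)$. So are $\mathbb E|D_n^2-B_n^2|$ and $\mathbb E|D_n|^3$. Differentiating $\varphi$ gives $\mathbb E[Ge^{itG}]=(\mu+i\sigma^2t)\varphi(t)$, a bounded function of $t$. Therefore, uniformly in $t$,

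$$\mathbb E[D_ne^{itG}]=-i\kappa\sigma^2\gamma_n\,t\varphi(t)+o(\gamma_n),\qquad\mathbb E[D_n^2e^{itG}]=2\kappa\sigma^2\gamma_n\,\varphi(t)+o(\gamma_n).$$

Insert these in the Taylor bound

$$\Big|\chi_n(t)-\varphi(t)-it\,\mathbb E[D_ne^{itG}]+\frac{t^2}2\,\mathbb E[D_n^2e^{itG}]\Big|\le\frac{|t|^3}6\,\mathbb E|D_n|^3.$$

The two terms $\kappa\sigma^2\gamma_nt^2\varphi(t)$ cancel. Since $t^2\le w(t)$, we obtain, uniformly in $t$,

$$|\chi_n(t)-\varphi(t)|\le o(\gamma_n)\,w(t).\tag{5}$$

*Conclusion.* Adding (4) and (5) gives $d_n\le(1-\kappa\gamma_n/2)d_{n-1}+o(\gamma_n)$. Given $\varepsilon>0$, the last term is eventually at most $\varepsilon\kappa\gamma_n/2$. For large $n$, then,

$$(d_n-\varepsilon)^+\le(1-\kappa\gamma_n/2)(d_{n-1}-\varepsilon)^+.$$

As $\sum\gamma_n=\infty$, it follows that $\limsup d_n\le\varepsilon$. Thus $d_n\to0$, and Lévy's continuity theorem completes the proof. ∎

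### A.3. Proof of Theorems 4.1 and 4.2

From here on, $f,\Delta,v,\psi$ denote values at $x$. In both theorems, the two parts are distinguished by the limit of $\gamma_n^{-1}m_n^{-2-\theta}$. Set $\lambda_0=1$ and, for $n\ge1$,

$$(\lambda_n,p,q)=\begin{cases}\big((\gamma_n(m_n^*)^\theta)^{1/2},\ \sqrt c,\ 1\big)&\text{in Part 1},\\ \big(1/m_n^*,\ 1,\ 0\big)&\text{in Part 2}.\end{cases}\tag{6}$$

By (H1), $m_n\to\infty$ and $\gamma_nm_n^\theta\to0$. In either part,

$$\lambda_n\to0,\qquad(m_n\lambda_n)^{-1}\to p,\qquad\gamma_nm_n^\theta\lambda_n^{-2}\to q.$$

Put $B_n=\gamma_n\lambda_n^{-1}K_{m_n}(X_n)(Y_n-r(x))$. Lemma A.1 gives

$$\frac{\mathbb EB_n}{\gamma_n}\to pf\Delta,\qquad\frac{\mathbb EB_n^2}{\gamma_n}\to qfv\psi,\qquad\frac{\mathbb E|B_n|^3}{\gamma_n}=O\Big(\frac{(\gamma_nm_n^\theta)^2}{\lambda_n^3}\Big)=O(\lambda_n)\to0.\tag{7}$$

We have $\gamma_n^{-1}m_n^{-2-\theta}=n^{\alpha-(2+\theta)a+o(1)}$. In Part 1 this forces $\alpha\le(2+\theta)a$, with equality if $c>0$. Hence $\beta=(\alpha-\theta a)/2$, and also $\beta=a$ if $c>0$. In Part 2 it forces $\alpha\ge(2+\theta)a$, so $\beta=a$. In both parts $(\lambda_n)\in\mathcal{GS}(-\beta)$. Since $1/n=(\xi+o(1))\gamma_n$, we get $\sum\gamma_n=\infty$ and

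$$\ell_n:=\lambda_{n-1}/\lambda_n=1+\beta\xi\gamma_n+o(\gamma_n).$$

By (1), the rescaled error $U_n=(r_n(x)-r(x))/\lambda_n$ satisfies

$$U_n=(1-A_n)U_{n-1}+B_n,\qquad A_n=1-\ell_n+\ell_n\gamma_nK_{m_n}(X_n).$$

By Lemma A.1 and (H3), $\mathbb EA_n/\gamma_n\to\kappa:=f-\beta\xi>0$. Moreover $\mathbb E|A_n|=O(\gamma_n)$ and $\|A_n\|_\infty=O(\gamma_nm_n^\theta)\to0$, so $\mathbb EA_n^2=o(\gamma_n)$. Together with (7), this verifies the hypotheses of Lemma A.2, and

$$U_n\xrightarrow{\mathcal D}\mathcal N\left(\frac{pf\Delta}{f-\beta\xi},\ \frac{qfv\psi}{2(f-\beta\xi)}\right).$$

In Part 1 the mean is the stated one and the variance is $fv\psi/(2f-(\alpha-\theta a)\xi)$. In Part 2 the limit is the constant $f\Delta/(f-a\xi)$, so the convergence holds in probability. As $m_n\sim m_n^*$, the case $\theta=1/2$ is Theorem 4.1 and the case $\theta=1$ is Theorem 4.2. ∎

### A.4. Proof of Theorem 3.1

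Take $\gamma_n=1/n$ and $m_n^*=m_n$ in (6). The derivation of (7) did not use regular variation, so (7) still holds.

The average $f_n=n^{-1}\sum_{i\le n}K_{m_n}(X_i)$ has mean tending to $f$ and variance at most $n^{-1}\|K_{m_n}\|_\infty\mathbb EK_{m_n}(X)\to0$. Thus $f_n\to f>0$ in probability. On $\{f_n>0\}$,

$$\lambda_n^{-1}\big(\widehat r_n(x)-r(x)\big)=\Sigma_n/f_n,$$

where $\Sigma_n$ is a sum of $n$ independent copies of $B_n$. By (7), for each $t$,

$$\mathbb Ee^{it\Sigma_n}=\Big(1+\frac{itpf\Delta-t^2qfv\psi/2+o(1)}n\Big)^n\to\exp\big(itpf\Delta-t^2qfv\psi/2\big).$$

The theorems of Lévy and Slutsky give $\lambda_n^{-1}(\widehat r_n(x)-r(x))\xrightarrow{\mathcal D}\mathcal N(p\Delta,\,qv\psi/f)$, which proves both parts. ∎
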